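# Cube-root staffing for Markovian many-server systems with customer slowdown and abandonments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under customer slowdown, customers who have to wait need a longer service. We consider the Markovian $s$-server system with abandonments in which delayed customers are served at a fixed lower rate than non-delayed customers. When the arrival rate per server lies strictly between the two service rates, the system alternates between an uncongested and a congested phase. We determine the mean times to collapse and to recover, up to a factor $1+o(1)$ as $s\to\infty$. Both have the form $Cs^{-1/6-\sqrt p/3}\exp(Vs+Ks^{1/3})$, with $V$, $K$ and $p$ explicit. As the arrival rate $\lambda$ grows with the other rates fixed, the stationary delay probability becomes a logistic function of $s$. It drops over a bounded number of servers, around $c_1\lambda+c_2\lambda^{1/3}+c_3\log\lambda+c_4$. The coefficients $c_1,c_2,c_3$ are explicit, and $c_2\ne0$ except for isolated values of the abandonment rate. The constants $C$ and $c_4$ are characterized through a diffusion process, but are not evaluated in closed form.

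## 1 Introduction

Waiting can make a customer harder to serve. Patients whose admission to intensive care is delayed, for instance, stay longer once admitted [2]. They then delay other patients, who also stay longer. Selen, Adan, Kulkarni and van Leeuwaarden [1] called this the snowball effect, and showed that ignoring it leads to underprovisioning.

This raises the question of how many servers such a system needs. Without slowdown the answer is the square-root rule: the delay probability has a non-degenerate limit when the number of servers equals the offered load plus a multiple of its square root [3, 4]. In [1], non-degenerate behavior is obtained by letting the slowdown vanish as the system grows. The harm that a delay does to a patient, however, need not diminish with the size of the hospital. In this paper we keep the slowdown fixed and find the rule that replaces square-root staffing.

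### 1.1 A threshold slowdown system with abandonments

We use the model with abandonments from [1, Section 2.2]. Customers arrive according to a Poisson process with rate $\lambda$ at $s$ servers. A customer who finds an idle server has an exponential service time with rate $\mu_H$. All other customers are *delayed*. They abandon at rate $\delta$ while waiting, and have an exponential service time with rate $\mu_L<\mu_H$. The rates $\mu_H,\mu_L,\delta$ are fixed. We write
$$r=\lambda/s,\qquad \Delta=\mu_H-\mu_L,$$
and denote the stationary delay probability by $\mathbb P(W>0)$.

For $\mu_L<r<\mu_H$, the servers can keep up with non-delayed customers but not with delayed ones. Bimodal stationary distributions in this range were found numerically in [1]. We determine how long each of the two phases lasts, precisely enough to locate the staffing level at which one phase takes over from the other.

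### 1.2 On the relation with earlier work

Dong, Feldman and Yom-Tov [5] analyze bistability under operator slowdown, where the service rate depends on the current congestion. Their process is a birth–death process. For customer slowdown, there are bounds and approximations [2], exact computational solutions for a given number of servers [1, 6], and results based on fluid approximations [7]. To our knowledge, these works do not give the asymptotics of the switching times or the critical staffing level.

Sharp formulas for switching times are known as Eyring–Kramers laws; see [8, 9] for non-reversible processes. They concern smooth dynamics with a saddle point. Our process is not reversible, has no known closed-form stationary distribution, and has discontinuous rates on the line where all servers become busy. The relevant paths run along this line. Large deviations with such discontinuities are treated in [10], and optimal paths that slide along a discontinuity appear in [11].

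Airy functions and cube-root scales are familiar from Brownian motion near a curved boundary [12, 13]. The idea of bounding the solution of a two-parameter recurrence by Airy functions with polynomial corrections is taken from Elvey Price, Fang and Wallner [14], who obtain asymptotics up to a bounded factor. In our problem the boundary can be crossed, and crossing it undoes progress. This produces a power of $s$ that varies continuously with the parameters. A matching argument then gives convergence of the prefactor.

### 1.3 Structure of the paper

Section 2 states the results. Section 3 describes the Markov process and gives three preliminary estimates. Section 4 determines the probability that an attempt to switch phases succeeds, and Section 5 deduces the theorems. We conclude in Section 6. Four supporting proofs are in the appendices.

## 2 Key features of the bistable regime

### 2.1 Collapse and recovery times

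We treat both switches at once, with $\sigma=+$ for collapse and $\sigma=-$ for recovery. Let $\tau_+$ be the time until all servers hold delayed customers, starting from an empty system. Let $\tau_-$ be the time until no server holds a delayed customer, starting with $s$ delayed customers in service and $\lfloor(\lambda-s\mu_L)/\delta\rfloor$ waiting. Put
$$(\mu,\nu,\kappa,\bar\kappa)=\begin{cases}(\mu_H,\mu_L,\delta,\mu_H),&\sigma=+,\\ (\mu_L,\mu_H,\mu_H,\delta),&\sigma=-,\end{cases}\qquad y_*=\frac{\mu-r}{\mu-\nu}.$$
For $0\le y\le y_*$, let $\zeta=y_*-y$ and define the functions
$$M=\mu(1-y)+\nu y=r+\sigma\Delta\zeta,\qquad D=\frac{r+M}2,\qquad v=\frac Dr,$$
$$\theta=1+\frac{(M-r)^2}{4r\mu(1-y)},\qquad a=\frac{\mu(1-y)\theta}{v},\qquad E=\frac{\Delta(\kappa\zeta+a)}{2D}.$$
Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Set
$$I_\sigma=\frac{\mu}{\bar\kappa}\Bigl(\frac r\mu-1-\log\frac r\mu\Bigr),\qquad J_\sigma=\int_0^{y_*}\log\theta\,dy,\qquad V_\sigma=I_\sigma+J_\sigma,$$
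$$K_\sigma=\omega\int_0^{y_*}\frac{D^{1/3}E^{2/3}}{a}\,dy,\qquad p_\sigma=\frac{\mu(1-y_*)}r .$$
These are functions of $r$. Explicitly, $p_+=\mu_H(r-\mu_L)/(r\Delta)$ and $p_-=1-p_+$.

**Theorem 2.1.** *Let $\delta>0$. There are continuous functions $C_\sigma:(\mu_L,\mu_H)\to(0,\infty)$ such that, as $s\to\infty$, uniformly for $r$ in compact subsets of $(\mu_L,\mu_H)$,*
$$\mathbb E[\tau_\sigma]=(1+o(1))\,C_\sigma\,s^{-\frac16-\frac13\sqrt{p_\sigma}}\exp\bigl(V_\sigma s+K_\sigma s^{1/3}\bigr),$$
*and $\tau_\sigma/\mathbb E[\tau_\sigma]$ converges in distribution to a unit exponential variable. For $\sigma=+$, both statements also hold when $\delta=0$.*

### 2.2 A staffing rule

**Theorem 2.2.** *Let $\delta>0$. The equation $V_+(r)=V_-(r)$ has a unique solution $r_c\in(\mu_L,\mu_H)$, and $\Lambda=r_c\bigl(V_-'(r_c)-V_+'(r_c)\bigr)$ is positive. Put $s_0=\lambda/r_c$ and*
$$s_c(\lambda)=s_0+\frac{K_--K_+}{\Lambda}\,s_0^{1/3}+\frac{\sqrt{p_+}-\sqrt{p_-}}{3\Lambda}\log s_0+\frac1\Lambda\log\frac{C_-}{C_+},$$
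*with all coefficients evaluated at $r_c$. Then*
$$\lim_{\lambda\to\infty}\ \sup_{s\ge1}\ \Bigl|\,\mathbb P(W>0)-\frac1{1+e^{\Lambda(s-s_c(\lambda))}}\Bigr|=0 .$$
*For given $\mu_H$ and $\mu_L$, the coefficient of $s_0^{1/3}$ is non-zero except for isolated values of $\delta$.*

The counterpart of the Halfin–Whitt criterion follows immediately.

**Corollary 2.3.** *Let $\delta>0$, $\alpha\in(0,1)$ and $\lambda\to\infty$. Then $\mathbb P(W>0)\to\alpha$ if and only if $s-s_c(\lambda)\to\Lambda^{-1}\log\frac{1-\alpha}\alpha$. The least number of servers for which $\mathbb P(W>0)\le\alpha$ is*
$$\Bigl\lceil s_c(\lambda)+\Lambda^{-1}\log\tfrac{1-\alpha}{\alpha}+o(1)\Bigr\rceil .$$

### 2.3 Insights

Staffing for either of the two service rates is wrong by an amount proportional to $\lambda$. Take $\mu_H=1$, $\mu_L=0.7$ and $\delta=0.5$. The two rates suggest about $\lambda$ and $1.43\lambda$ servers, whereas $s_0\approx1.22\lambda$. Here $\Lambda\approx0.48$, so in the limit about nine extra servers reduce the delay probability from $0.9$ to $0.1$. An intermediate delay probability is an average over exponentially long periods in which almost everyone, or almost no one, waits.

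The proof suggests the following reading of Theorem 2.1. To collapse, the system must first fill up, which costs $I_+s$. It must then stay full until delayed customers hold the fraction $y_*$ of the servers, where service capacity equals the arrival rate. This costs $J_+s$. Meanwhile the queue remains of order $s^{1/3}$, which costs $K_+s^{1/3}$. Brief idle periods become affordable near the tipping point, and account for the factor $s^{-\sqrt{p_+}/3}$.

## 3 Model description

Let $x$ be the number of customers in the system minus $s$, and $k$ the number of delayed customers in service. Then $0\le k\le s$ and $x\ge k-s$. The pair $(x,k)$ is a Markov process, whose generator $Q$ has these transitions:

- to $(x+1,k)$ with rate $\lambda$;
- if $x\ge1$, to $(x-1,k+1)$ with rate $\mu_H(s-k)$, and to $(x-1,k)$ with rate $\mu_Lk+\delta x$;
- if $x\le0$, to $(x-1,k-1)$ with rate $\mu_Lk$, and to $(x-1,k)$ with rate $\mu_H(s-k+x)$.

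For $\delta>0$ the process is ergodic, and $\mathbb P(W>0)$ is the stationary probability of $\{x\ge0\}$.

**Lemma 3.1.** *For $\delta>0$ and fixed $s$, $\mathbb P(W>0)$ is non-decreasing in $\lambda$.*

*Proof.* Start two systems $(x,k)$ and $(x',k')$ in the same state. The second receives all arrivals of the first, and possibly more. In each, relabel the servers after every event so that delayed customers come first and non-delayed customers next. Give each server label two common Poisson clocks. One has rate $\mu_L$ and ends any service. The other has rate $\Delta$ and ends only a non-delayed service. Give each queue position a common abandonment clock.

Suppose $x\le x'$ and $k\le k'$. If $x=x'$, a departure from the second system is also one from the first. If $k=k'$, an increase of $k$ requires $x\ge1$, and then $k'$ increases too. Likewise, a decrease of $k'$ then forces a decrease of $k$. Finally, $k$ cannot increase while $k'$ decreases. Both inequalities are therefore preserved. ∎

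From now on $r$ lies in a fixed compact subset of $(\mu_L,\mu_H)$, $s$ is large, and
$$\varepsilon=s^{-1/3}.$$
Positive constants $c,C$ may change from line to line and do not depend on $s$ or on the state. In the rest of this section and in Section 4 we allow $\delta=0$, except in Lemma 3.3 for $\sigma=-$.

For a direction $\sigma$, define the *progress* $n$ by $n=k$ if $\sigma=+$ and $n=s-k$ if $\sigma=-$. Put $y=n/s$ and $u=\sigma x$. The *forward side* is $\{x\ge1\}$ if $\sigma=+$ and $\{x\le0\}$ if $\sigma=-$. Its complement is the *backward side*. In both directions the departure rates are as follows.

| Side | Departure that changes $n$ | Departure that leaves $n$ unchanged |
|---|---|---|
| forward | $n\to n+1$ with rate $\mu(s-n)$ | rate $\nu n+\kappa x$ |
| backward | $n\to n-1$ with rate $\nu n$ | rate $\mu(s-n)+\bar\kappa x$ |

Fix a sufficiently small $\varrho>0$. Define the *well* $\mathcal W_\sigma=\{n=0,\ u\le-\varrho s\}$, which contains the initial state of $\tau_\sigma$. Let $o_\sigma$ be the state with $n=0$ and $x=0$. The next lemma is proved in Appendix A.

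**Lemma 3.2.** *From every state, the mean time to reach $\mathcal W_+\cup\mathcal W_-$ is at most $e^{Cs^{1/3}}$.*

**Lemma 3.3.** *Let $S$ be the time to reach $o_\sigma$ from a state of $\mathcal W_\sigma$ with first coordinate $x$. Uniformly in this state,*
$$\mathbb E[S]=(1+o(1))t_\sigma+O(|x|),\qquad \mathbb E[S^2]=O(t_\sigma^2+t_\sigma|x|),\qquad t_\sigma=\sqrt{\frac{2\pi\mu}{\bar\kappa s}}\;\frac{e^{I_\sigma s}}{|\mu-r|}.$$

*Proof.* Until time $S$, $x$ is a birth–death process with rates $\lambda$ and $s\mu+\bar\kappa x$. Its reversible weights, indexed by $i=|x|$, are
$$\pi_i=e^{-\lambda/\bar\kappa}\,\frac{(\lambda/\bar\kappa)^{x+s\mu/\bar\kappa}}{\Gamma(1+x+s\mu/\bar\kappa)} .$$
By Stirling's formula, $\sum_i\pi_i\to1$ and $\pi_0\sim(2\pi s\mu/\bar\kappa)^{-1/2}e^{-I_\sigma s}$. The mean passage time from $i$ to $i-1$ is $\sum_{l\ge i}\pi_l$ divided by the flux between these two states. For fixed $i$ it is asymptotic to
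$$\frac1{s\pi_0\max(\mu,r)}\Bigl(\frac{\min(\mu,r)}{\max(\mu,r)}\Bigr)^{i-1}.$$
These passage times decrease geometrically for $i\le\varrho s$. From there to the mode of $\pi$ they are exponentially smaller than the first one. Beyond the mode they are $O(1)$, by log-concavity. Summation gives the mean.

Kac's moment formula gives $\mathbb E[S^2]\le C\,\mathbb E\int_0^S(t_\sigma+|x(t)|)\,dt$. For $\sigma=+$ we have $|x(t)|\le s$. For $\sigma=-$, Dynkin's formula gives $\delta\,\mathbb E\int_0^Sx(t)\,dt\le x+\lambda\mathbb E[S]$. ∎

## 4 Obtaining the switching probability

Let $h_\sigma$ be the probability of reaching $\mathcal W_{-\sigma}$ before $\mathcal W_\sigma$, as a function of the initial state. By Lemma 3.2, $h_++h_-=1$. Put $q_\sigma=h_\sigma(o_\sigma)$.

**Theorem 4.1.** *There is a continuous positive function $\tilde C_\sigma(r)$ such that, uniformly for $r$ in compact subsets of $(\mu_L,\mu_H)$,*
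$$q_\sigma=(1+o(1))\,\tilde C_\sigma\,s^{(\sqrt{p_\sigma}-1)/3}\exp\bigl(-J_\sigma s-K_\sigma s^{1/3}\bigr).$$

We consider any sequence of systems along which $r$ converges, and show that the normalized $q_\sigma$ has a positive limit that depends only on the limit of $r$. This implies both continuity and uniformity. In limiting objects, $r$ denotes that limit. We often omit the index $\sigma$.

The distance to the tipping point is measured by
$$z=\zeta/\varepsilon\le1/\varepsilon .$$
We treat large $z$ first, then bounded $z$, and then match the two.

### 4.1 The outer region

Put
$$b=(E/D)^{1/3},\qquad j=\omega Db^2/a,\qquad \gamma=\sqrt{1-1/\theta}.$$
The functions $a$, $b$, $j$ and $\gamma/\zeta$ are smooth and positive on $[0,y_*]$, and $K=\int_0^{y_*}j\,dy$. Define the weights
$$G_0(n)=\exp\Bigl(-\int_y^{y_*}\bigl(s\log\theta+s^{1/3}j\bigr)\Bigr),\qquad G(x,n)=G_0(n)\,v(y)^x,$$
and the operator $\mathcal Lf=\varepsilon G^{-1}Q(Gf)$. Note that $G\ge G_0$ for $u\ge0$, and $G\le G_0e^{-c\zeta|x|}$ for $u\le0$.

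The definition of $\theta$ is equivalent to $\nu y+\mu(1-y)\theta=rv^2$. Using this identity, and suppressing the argument $n$ where it is unchanged, we find on the forward side
$$\begin{aligned}\mathcal Lf={}&\varepsilon^{-2}D\,[f(x+1)+f(x-1)-2f(x)]+\varepsilon\kappa x\,[f(x-1)/v-f(x)]\\&+\varepsilon^{-2}a\,[\ell f(x-1,n+1)-f(x-1)],\end{aligned}\tag{4.1}$$
and on the backward side
$$\begin{aligned}\mathcal Lf={}&\varepsilon^{-2}D\,[f(x+1)+f(x-1)/\theta-2f(x)]+\varepsilon\bar\kappa x\,[f(x-1)/v-f(x)]\\&+\varepsilon^{-2}\bar a\,[\bar\ell f(x-1,n-1)-f(x-1)].\end{aligned}\tag{4.2}$$
Here
$$\bar a=\frac{\nu y}{v\theta},\qquad \ell=\frac{G(x-1,n+1)}{\theta\,G(x-1,n)},\qquad\bar\ell=\frac{\theta\,G(x-1,n-1)}{G(x-1,n)}.$$
Taylor's formula shows that $\log\ell$ (upper signs) and $\log\bar\ell$ (lower signs) equal
$$\pm\varepsilon^2j+\varepsilon^3\Bigl(\frac{\theta'}{2\theta}\pm(x-1)\frac{v'}v\Bigr)+O(\varepsilon^5+\varepsilon^6|x|).\tag{4.3}$$
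Since $v'=-\sigma\Delta/(2r)$, on the respective sides we have
$$\ell\le e^{C\varepsilon^2-c\varepsilon^3|x|},\qquad\bar\ell\le e^{-c\varepsilon^3|x|}.\tag{4.4}$$

We now construct an approximate solution of $\mathcal LF=0$. Let $\phi(\xi)=\mathrm{Ai}(\xi-\omega)$. Then $\phi''=(\xi-\omega)\phi$, $\phi(0)=0$, $\phi'(0)>0$, and $\phi>0$ on $(0,\infty)$. Put
$$e_0=a\Bigl(\frac{\theta'}{2\theta}-\frac{v'}v\Bigr),\qquad e_1=-\sigma abj,\qquad e_2=a\Bigl(\frac{b'}b-\frac{v'}v\Bigr)-\frac\kappa v,$$
$$\xi=\varepsilon b\Bigl(u+\frac1\gamma\Bigr),\qquad \psi(\xi,y)=\Bigl(1-\varepsilon\,\frac{2e_1\xi+e_2\xi^2}{4Db^2}\Bigr)\phi(\xi).$$
Let the amplitude $A(y)$ solve
$$aA'/A=-E/\gamma-e_0+e_2/2 .\tag{4.5}$$
As $y\uparrow y_*$, we have $a\to rp$, $E\to\Delta p/2$ and $\gamma/\zeta\to\Delta/(2r\sqrt p)$. Hence $E/(a\gamma)-\sqrt p/\zeta$ is smooth on $[0,y_*]$, and we can take
$$A=z^{\sqrt p}\tilde A(y),$$
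with $\tilde A$ smooth and positive and $\tilde A(y_*)=1$. This is the origin of the exponent $\sqrt p$. Finally, define
$$F(x,n)=\begin{cases}A\,\psi(\xi,y),&u\ge0,\\ F(0,n)\,(1+\sigma\gamma)^x,&u\le0,\end{cases}\qquad m=\begin{cases}1,&u\ge1,\\ 1/\varepsilon,&u=0,\\ z^2,&u\le-1.\end{cases}$$
For $z\ge1$ we have $|F|\le CA$ and $cA/z\le F(0,n)\le CA/z$. The following estimate is proved in Appendix B.

**Lemma 4.2.** *For $z\ge2$, $|\mathcal LF|\le CAz^{-2}m$.*

For fixed $R$, let $n_R=\lfloor sy_*-Rs^{2/3}\rfloor$, which is the last level with $z\ge R$. Put
$$\Omega_R=\{n<n_R\}\setminus\mathcal W_\sigma,\qquad\partial_R=\{n=n_R,\ u\ge0\}.$$
The process can leave $\Omega_R$ only through $\partial_R$ or $\mathcal W_\sigma$. The next lemma, proved in Appendix C, absorbs the error of Lemma 4.2.

**Lemma 4.3.** *There are constants $N,R_0$ and a function $\beta:\mathbb R\to[1,2]$ with the following property. For $R\ge R_0$ and $\vartheta\in[0,1]$, put*
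$$\eta(z)=\vartheta e^{R-z}+z^{-3/2},\qquad U=\eta A\,\beta(\varepsilon u)+NF\int_R^z\eta,$$
$$\Phi_1=G(U+F)+s^{-2}G_0,\qquad \Phi_2=G(U-F)+s^{-2}G_0 .$$
*For all large $s$, $\Phi_1$ and $\Phi_2$ are bounded below, are non-negative on $\mathcal W_\sigma$, and satisfy $Q\Phi_i\le0$ on $\Omega_R$.*

The function $h$ is bounded, is harmonic on $\Omega_R$, and vanishes on $\mathcal W_\sigma$. Optional stopping therefore gives a **comparison principle**. Let $\Phi$ be a non-negative linear combination of $\Phi_1$ and $\Phi_2$. If $h\le\Phi$ on $\partial_R$, then $h\le\Phi$ on $\Omega_R$, and the same is true for $-h$.

We record the size of $U$ at both ends. For fixed $R$ and large $s$,
$$U\ge\tfrac12(\vartheta+R^{-3/2})A\quad\text{on }\partial_R.\tag{4.6}$$
At $o_\sigma$ we have $z=y_*/\varepsilon$, $F\ge c\varepsilon A$ and $\eta=O(\varepsilon^{3/2})$. Hence
$$\frac{GU+s^{-2}G_0}{GF}(o_\sigma)\le N(\vartheta+2R^{-1/2})+o(1).\tag{4.7}$$

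**Corollary 4.4.** *For $z\ge R_0+1$,*
$$h\le Cze^{-cz^3}\ \text{ if }u\le0,\qquad h\le CGA\ \text{ if }u\ge0,\qquad h\le CGA/z\ \text{ if }u=0.$$

*Proof.* Take $R=R_0$ and $\vartheta=1$. On $\partial_{R_0}$ we have $GU\ge c$, so comparison gives $h\le C(GU+s^{-2}G_0)$. Now use $G_0\le e^{-cz^3}$, $U\le CA$, and $U\le CA/z$ at $u=0$. ∎

### 4.2 The inner region

The tipping point is $x=0$, $k=k_*$, where $k_*=(s\mu_H-\lambda)/\Delta$. Near it, the process is approximated by
$$dX=\Delta Z\,dt+\sqrt{2r}\,dB,\qquad dZ=r\bigl(p_+\mathbf 1_{\{X>0\}}-p_-\mathbf 1_{\{X\le0\}}\bigr)dt,\tag{4.8}$$
where $B$ is a standard Brownian motion. Here $Z$ is a functional of the path of $X$ that is bounded on bounded time intervals. Girsanov's theorem therefore gives a weak solution that is unique in law, and hence strong Markov. Let $H_\sigma(X_0,Z_0)$ be the probability that $\sigma X_t$ and $\sigma Z_t$ both tend to $+\infty$. The next lemma is proved in Appendix D.

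**Lemma 4.5.** *The function $H_\sigma$ is positive and continuous, and $h_\sigma(x,k)-H_\sigma(\varepsilon x,\varepsilon^2(k-k_*))\to0$ uniformly when the arguments of $H_\sigma$ are bounded.*

Write $b_*=b(y_*)$ and $j_*=j(y_*)$. If $\varepsilon u\to w\ge0$ and $z$ converges to a positive limit, then $A\to z^{\sqrt p}$ and
$$G\to G_\infty(w,z)=\exp\Bigl(-\frac{\Delta^2z^3}{12r^2p}-j_*z+\frac{\Delta zw}{2r}\Bigr).$$
Define $g(w,z)=H_\sigma(\sigma w,-\sigma z)/G_\infty(w,z)$. Passing to the limit in Corollary 4.4 gives, for large $z$,
$$0\le g(w,z)\le Cz^{\sqrt p},\qquad g(0,z)\le Cz^{\sqrt p-1}.\tag{4.9}$$

**Lemma 4.6.** *There is a bounded function $L(z)\ge0$ such that*
$$\lim_{z\to\infty}\ \sup_{w\ge0}\bigl|z^{-\sqrt p}g(w,z)-L(z)\phi(b_*w)\bigr|=0 .$$

*Proof.* While $\sigma X>0$, the coordinate $-\sigma Z$ equals $z_t=z-rpt$, and $\sigma X$ has drift $-\Delta z_t$. Let $Y$ be a Brownian motion with variance $2r$ started at $w$, and let $T_0$ be its hitting time of zero. Integration by parts, with $rb_*^3=\Delta p/2$ and $pj_*=\omega b_*^2$, puts the Girsanov density in the form
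$$\frac{G_\infty(w,z)}{G_\infty(Y_t,z_t)}\,\mathcal E_t,\qquad \mathcal E_t=\exp\Bigl(rb_*^2\int_0^t(\omega-b_*Y_{t'})\,dt'\Bigr).$$
Since $H_\sigma(X_t,Z_t)$ is a bounded martingale,
$$g(w,z)=\mathbb E\bigl[\mathcal E_{T\wedge T_0}\,g(Y_{T\wedge T_0},z_{T\wedge T_0})\bigr].$$
Fix $T$ and let $z$ be large. By (4.9), the event $\{T_0\le T\}$ contributes at most $C_Tz^{\sqrt p-1}$. The rest is $P_T[g(\cdot,z_T)](w)$, where $P_T$ is the semigroup generated by $r\partial_w^2+rb_*^2(\omega-b_*w)$ on $(0,\infty)$, with a Dirichlet condition at zero.

This Airy operator is self-adjoint with discrete spectrum. Its top eigenvalue is zero and is simple, with eigenfunction $\phi(b_*w)$. Let $\Pi$ be the corresponding projection. The operator $P_1$ maps $L^\infty$ to $L^2$, because $P_1\mathbf 1(w)\le Ce^{-cw}$. It maps $L^2$ to $L^\infty$, because its kernel is at most a constant times the Gaussian kernel. Thus
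$$\|P_Tf-\Pi f\|_\infty\le Ce^{-cT}\|f\|_\infty,\qquad T\ge2 .$$
So $z^{-\sqrt p}g(\cdot,z)$ is uniformly within $Ce^{-cT}+C_T/z$ of a bounded non-negative multiple of $\phi(b_*\cdot)$. Let $z\to\infty$ and then $T\to\infty$. ∎

### 4.3 Matching the two regions

*Proof of Theorem 4.1.* Fix a large $R$. By Lemma 4.5,
$$h/(GA)-R^{-\sqrt p}g(\varepsilon u,R)\to0\quad\text{on }\partial_R.$$
The convergence is uniform, because both terms are at most $C_Re^{-c\varepsilon u}$. Also, $|F/A-\phi(b_*\varepsilon u)|\le C/R$ on $\partial_R$ for large $s$. By Lemma 4.6 there are numbers $\vartheta_R\to0$ such that, for large $s$,
$$|h/G-L(R)F|\le\tfrac12\vartheta_RA\quad\text{on }\partial_R .$$

Take $\vartheta=\vartheta_R$ in Lemma 4.3, and put $\bar L=\max(1,\sup L)$. By (4.6), on $\partial_R$,
$$\pm h\le\tfrac12\bigl(\bar L\pm L(R)\bigr)\Phi_1+\tfrac12\bigl(\bar L\mp L(R)\bigr)\Phi_2 .$$
By comparison, both inequalities hold at $o_\sigma$. With (4.7) we obtain
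$$\limsup_{s\to\infty}\Bigl|\frac{q_\sigma}{(GF)(o_\sigma)}-L(R)\Bigr|\le\bar LN(\vartheta_R+2R^{-1/2}).$$
The ratio on the left does not depend on $R$, and the right side tends to zero as $R\to\infty$. Hence $L_\infty=\lim_{R\to\infty}L(R)$ exists, and the ratio converges to it. The number $L_\infty$ is determined by the diffusion (4.8).

To see that $L_\infty>0$, take $\vartheta=0$ and fix $R\ge R_0$ with $2NR^{-1/2}\le\frac12$. By (4.6), $F-U\le0$ on $\partial_R$ once $\varepsilon u$ exceeds a constant. On the rest of $\partial_R$, $G(F-U)$ is bounded above and $h$ is bounded away from zero, by Lemma 4.5. Thus $-h\le c\,\Phi_2$ on $\partial_R$ for some $c>0$. Comparison and (4.7) give $L_\infty\ge c/2$.

Finally,
$$(GF)(o_\sigma)\sim e^{-Js-Ks^{1/3}}\,(y_*/\varepsilon)^{\sqrt p}\,\tilde A(0)\,\phi'(0)\,\varepsilon\,\frac{b(0)}{\gamma(0)} .$$
This proves the theorem with $\tilde C_\sigma=L_\infty\, y_*^{\sqrt p}\tilde A(0)\phi'(0)b(0)/\gamma(0)$. ∎

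## 5 The many-server regime

*Proof of Theorem 2.1.* Start at $o_\sigma$ and split the path into rounds. A round begins with an *attempt*, which lasts until a well is reached. The attempt succeeds if this well is $\mathcal W_{-\sigma}$, which has probability $q=q_\sigma\to0$. After a failure, the round continues until the process returns to $o_\sigma$.

By Lemma 3.2 and Kac's formula, the first two moments of the length of an attempt are at most $e^{Cs^{1/3}}$. At its end, $\mathbb E|x|\le s+\lambda e^{Cs^{1/3}}$. These bounds are $o(t_\sigma)$. By Lemma 3.3, the length $Y$ of a round satisfies
$$\mathbb E[Y]\sim t_\sigma,\qquad \mathbb E[Y^2]=O(t_\sigma^2),\qquad\mathbb E[Y;\text{success}]=o(t_\sigma).$$
Let $\hat\tau$ be the time of the first success, and put $T_\sigma=t_\sigma/q$. Wald's identity gives $\mathbb E[\hat\tau]\sim T_\sigma$. For $\alpha>0$,
$$\mathbb E\bigl[e^{-\alpha\hat\tau/T_\sigma}\bigr]=\frac{\mathbb E[e^{-\alpha Y/T_\sigma};\text{success}]}{1-\mathbb E[e^{-\alpha Y/T_\sigma};\text{failure}]}=\frac{q+o(q)}{q+\alpha q+o(q)}\to\frac1{1+\alpha}.$$

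Starting from the initial state of $\tau_\sigma$ adds a time with mean $O(t_\sigma)=o(T_\sigma)$. The process reaches $\{n=s\}$ no later than $\mathcal W_{-\sigma}$, and does so in a state with $\sigma x\ge0$. There $h_{-\sigma}=o(1)$, by Corollary 4.4 in direction $-\sigma$. Lemmas 3.2 and 3.3 then show that the remaining time to reach $\mathcal W_{-\sigma}$ has mean $o(T_\sigma)$.

Thus $\mathbb E[\tau_\sigma]\sim T_\sigma$, and $\tau_\sigma/T_\sigma$ is asymptotically unit exponential. Theorem 4.1 gives the stated formula with
$$C_\sigma=\frac{\sqrt{2\pi\mu/\bar\kappa}}{|\mu-r|\,\tilde C_\sigma}.\qquad∎$$

*Proof of Theorem 2.2.* Consider the regenerative cycle
$$o_+\to\mathcal W_-\to o_-\to\mathcal W_+\to o_+ .$$
The first leg has mean length $(1+o(1))T_+$. It visits $\{x\ge0\}$ only during attempts, whose total mean length is at most $e^{Cs^{1/3}}/q_+=o(T_+)$. Likewise, the third leg has mean length $(1+o(1))T_-$ and spends a mean time $o(T_-)$ in $\{x<0\}$. At the end of the first leg, $\mathbb E[x]\le\lambda e^{Cs^{1/3}}/q_+=o(T_+)$. By Lemma 3.3, the other two legs therefore have mean length $o(T_++T_-)$. The renewal-reward theorem gives
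$$\mathbb P(W>0)=\frac{T_-}{T_++T_-}+o(1),\tag{5.1}$$
uniformly for $r$ in compact subsets of $(\mu_L,\mu_H)$.

Rescaling the range of integration to $[0,1]$ shows that $V_\sigma$ and $K_\sigma$ are real analytic in $(r,\delta)$. The derivatives
$$\partial_rI_\sigma=\frac{1-\mu/r}{\bar\kappa},\qquad\partial_r\frac{(M-r)^2}r=1-\frac{M^2}{r^2}\quad(y<y_*)$$
both have sign $-\sigma$. Since $\theta(y_*)=1$, the moving endpoint contributes nothing to $\partial_rJ_\sigma$. Hence $V_+'<0<V_-'$. Moreover, $V_\sigma>0$ and $V_\sigma\to0$ as $r\to\mu$. So $r_c$ exists and is unique, and $\Lambda>0$.

If $s-s_0=O(\lambda^{1/3})$, then
$$s\,(V_+-V_-)(\lambda/s)=\Lambda(s-s_0)+O(\lambda^{-1/3}).$$
In the other terms of $\log(T_+/T_-)$, replacing $(s,r)$ by $(s_0,r_c)$ causes an error $o(1)$. Therefore
$$\log(T_+/T_-)=\Lambda\bigl(s-s_c(\lambda)\bigr)+o(1).$$
With (5.1), this proves the logistic approximation uniformly on $|s-s_c(\lambda)|\le d$, for every fixed $d$.

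If $s>s_c(\lambda)+d$, choose $\lambda'>\lambda$ with $s=s_c(\lambda')+d$. Lemma 3.1 gives $\mathbb P(W>0)\le(1+e^{\Lambda d})^{-1}+o(1)$. If $\sqrt\lambda\le s<s_c(\lambda)-d$, a smaller arrival rate gives $\mathbb P(W>0)\ge(1+e^{-\Lambda d})^{-1}+o(1)$ in the same way. If $s<\sqrt\lambda$, we use the flow bound $\lambda\,\mathbb P(W=0)\le s\mu_H$. Letting $d\to\infty$ proves uniformity in $s$.

Finally, $r_c$ is analytic in $\delta\in(0,\infty)$, by the implicit function theorem. As $\delta\to\infty$ it tends to the solution of $V_+=J_-$, which lies in $(\mu_L,\mu_H)$. Then $K_-$ stays bounded while $K_+\ge c\,\delta^{2/3}$. The analytic function $\delta\mapsto(K_--K_+)(r_c)$ is thus not identically zero, and its zeros are isolated. ∎

## 6 Conclusion

For the Markovian threshold system with fixed slowdown and abandonments, square-root staffing is replaced by a balance between collapse and recovery. The exponential rates of the two switching times fix the linear term of the staffing level. Their subexponential factors fix the remaining terms, and the target delay probability affects only a bounded number of servers.

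We have not evaluated $L_\infty$ in closed form. The fully explicit part of the rule therefore gives the required number of servers up to a bounded error. Evaluating this constant remains open, as does extending the sharp asymptotics to positive delay thresholds or general service times.

## Appendix A. Proof of Lemma 3.2

Put $w=k-k_*$. The drift of $x$ is $\Delta w-\kappa_xx$, where $\kappa_x=\delta$ for $x\ge1$ and $\kappa_x=\mu_H$ for $x\le0$. The drift of $k$ is $d=\mu_H(s-k)$ for $x\ge1$ and $d=-\mu_Lk$ for $x\le0$. Define
$$\chi(x)=s^{2/3}\tanh\frac{x+1/2}{s^{2/3}},\qquad\nabla_x=\chi(x)-\chi(x-1),\qquad f=w\chi(x).$$
Then $|f|\le s^{5/3}$ and
$$Qf=w(\Delta w-\kappa_xx)\nabla_x+\lambda w(\nabla_{x+1}-\nabla_x)+\chi(x-1)\,d .$$
The last term is non-negative. Further, $\nabla_x$ lies between two constant multiples of $e^{-2|x|/s^{2/3}}$, and $|\nabla_{x+1}-\nabla_x|\le Cs^{-2/3}\nabla_x$. Hence
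$$Qf\ge\nabla_x\bigl(\Delta w^2-C|xw|-Cs^{1/3}|w|\bigr)+c\,|d|\min(|x|+1,s^{2/3}).$$
Choose $c_0$ small, and then $\varrho$ small compared with $c_0$. Outside the wells, one of the following cases applies.

1. If $|w|\le c_0s$, then $|d|\ge cs$. The last term absorbs $C\nabla_x|xw|$, so $Qf\ge cs-Cs^{2/3}$.
2. If $|w|>c_0s$ and $|x|<\varrho s$, then $Qf\ge\nabla_x\Delta w^2/2\ge e^{-Cs^{1/3}}$.
3. If $|x|\ge\varrho s$, then $|d|\ge\mu_L$ and the first term is $o(1)$. So $Qf\ge cs^{2/3}$.

Dynkin's formula bounds the mean hitting time by $2s^{5/3}e^{Cs^{1/3}}$. ∎

## Appendix B. Proof of Lemma 4.2

**The case $u\ge1$.** Every derivative of $\phi$ remains bounded on $[0,\infty)$ after multiplication by a polynomial. All remainders below are therefore uniform in $\xi$. We use $\varepsilon\le1/z$ and
$$\varepsilon bu=\xi+O(1/z),\qquad \varepsilon A'/A=O(1/z),$$
$$\varepsilon\,\partial_y\xi=\varepsilon\xi b'/b+O(z^{-2}),\qquad \partial_y^2F=O(A\zeta^{-2}).$$
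The step $x\to x-1$ changes $\xi$ by $-\sigma\varepsilon b$. By (4.3) and (4.4),
$$\varepsilon^{-2}a(\ell-1)=aj+\varepsilon x\,av'/v+\varepsilon e_0+O\bigl(\varepsilon^2(1+\xi^2)\bigr).$$
After division by $A$, and up to $O(z^{-2})$, the three terms of (4.1) are
$$Db^2\psi_{\xi\xi},$$
$$\varepsilon\kappa x\Bigl(\frac1v-1\Bigr)\psi-\varepsilon\frac\kappa v\,\xi\phi',$$
$$\Bigl(aj+\varepsilon x\frac{av'}v+\varepsilon e_0+\varepsilon\frac{aA'}A\Bigr)\psi-\varepsilon\sigma abj\,\phi'+\varepsilon a\Bigl(\frac{b'}b-\frac{v'}v\Bigr)\xi\phi' .$$
Now $aj=\omega Db^2$, and
$$\varepsilon x\bigl(\kappa(1/v-1)+av'/v\bigr)=-\varepsilon uE=-Db^2\xi+\varepsilon E/\gamma .$$
Consequently,
$$\frac{\mathcal LF}A=Db^2\bigl(\psi_{\xi\xi}-(\xi-\omega)\psi\bigr)+\varepsilon\Bigl(\frac E\gamma+e_0+\frac{aA'}A\Bigr)\psi+\varepsilon(e_1+e_2\xi)\phi'+O(z^{-2}).$$
The operator $\partial_\xi^2-(\xi-\omega)$ maps $\phi$, $\xi\phi$ and $\xi^2\phi$ to $0$, $2\phi'$ and $4\xi\phi'+2\phi$. The first term therefore equals $-\varepsilon(e_1+e_2\xi)\phi'-\varepsilon e_2\phi/2$. By (4.5), the second equals $\varepsilon e_2\phi/2+O(\varepsilon^2)$. Only $O(z^{-2})$ remains.

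**The case $u\le-1$.** The first bracket in (4.2) vanishes, because
$$(1+\sigma\gamma)+\frac1{\theta(1+\sigma\gamma)}=2 .$$
We have $0<F\le C(A/z)e^{-c\zeta|x|}$. The second term is $O(\varepsilon\zeta|x|F)=O(A/z)$. For the third, (4.3) and $\partial_y\log F=O(1/\zeta+|x|)$ give
$$\log\frac{\bar\ell\,F(x-1,n-1)}{F(x-1,n)}=O(\varepsilon^2+\varepsilon^3|x|).$$
As $\zeta\ge\varepsilon$, this term is $O\bigl((1+\varepsilon|x|)e^{-c\zeta|x|/2}A/z\bigr)=O(A/z)$.

**The case $u=0$.** Extend the two formulas for $F$ by one site beyond their ranges. With the formula belonging to the side on which $x=0$ lies, the calculations above give $O(A/z)$. It remains to bound the difference between the two formulas at $x=1$.

Put $\xi_0=\varepsilon b/\gamma=O(1/z)$ and $\xi_1=(1+\sigma\gamma)\xi_0=\xi_0+\sigma\varepsilon b$. The difference is
$$A\xi_1\Bigl(\frac{\psi(\xi_1,y)}{\xi_1}-\frac{\psi(\xi_0,y)}{\xi_0}\Bigr).$$
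Since $\phi(0)=\phi''(0)=0$, we have $\partial_\xi(\psi/\xi)=O(\xi+\varepsilon)$. The difference is thus $O(A\varepsilon z^{-2})$, and it contributes $O(Az^{-2}/\varepsilon)$ to $\mathcal LF$. This bound also covers $O(A/z)$. ∎

## Appendix C. Proof of Lemma 4.3

Let $\beta=2$ on $(-\infty,0]$. On $[0,\infty)$, take $\beta$ smooth with values in $[1,2]$, such that
$$\beta(0)=2,\qquad\beta'(0+)=-1,\qquad\beta''(0+)=-N_0,\qquad\beta=1\text{ on }[1,\infty).$$
We choose $N_0$, then $N$, and then $R_0$. None of them depends on $R$ or $\vartheta$.

**Step 1.** We show that, for $u>-\varrho s$,
$$\mathcal L(\eta A\beta)\le\eta A\bigl(C_1\phi(\xi)\mathbf 1_{\{u\ge1\}}-c_1m\bigr)\tag{C.1}$$
for some $C_1,c_1>0$. A step in $n$ changes $z$ by $\varepsilon^2$, so it changes $\eta A$ by a factor $1+O(\varepsilon^2)$.

For $u\ge1$, we have $\kappa x(1/v-1)\le0$. Equations (4.1) and (4.4) give
$$\frac{\mathcal L(\eta A\beta)}{\eta A}\le D\beta''(\varepsilon u)+C-c\min(\varepsilon u,\varepsilon^{-2})+O(\varepsilon),$$
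where $c$ and $C$ do not depend on $N_0$. For large $N_0$, the right side is at most $-1$ unless $\varepsilon u$ lies in a fixed compact subset of $(0,\infty)$. On that set it is bounded, and $\phi(\xi)$ is bounded away from zero.

For $u=0$, the kink of $\beta$ gives the upper bound $-D/\varepsilon+O(1)$, from either (4.1) or (4.2).

For $-\varrho s<u\le-1$, equations (4.2) and (4.4) give
$$\frac{\mathcal L(\eta A\beta)}{\eta A}\le-cz^2+C\varepsilon\zeta|x|-cy\varepsilon|x|+C .$$
If $y\le y_*/2$, the second term is $O(\varrho z^2)$. If $y>y_*/2$, it is at most
$$cz^2/2+C'\varepsilon^4x^2\le cz^2/2+C'\varrho\,\varepsilon|x| .$$
For small $\varrho$ and large $R_0$, the sum is at most $-cz^2/4$ in both cases. This proves (C.1).

**Step 2.** Put $\bar\eta=\int_R^z\eta$, so that $0\le\bar\eta\le3$. Only the last terms of (4.1) and (4.2) contribute to $\mathcal L(\bar\eta F)-\bar\eta\mathcal LF$. This difference equals $-a\eta A(\phi(\xi)+O(\varepsilon))$ for $u\ge1$, and is $O(\eta A/z)$ for $u\le0$.

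Choose $N$ with $Na\ge C_1$. Then (C.1) and Lemma 4.2 give
$$\mathcal L(U\pm F)\le Am\bigl(-c_1\eta+C\eta/z+Cz^{-2}\bigr).$$
Since $z^{-2}\le R_0^{-1/2}\eta$, for large $R_0$ this is at most $-c_1\eta Am/2\le-cs^{-1/2}$.

On the backward side $QG_0\le0$. On the forward side $QG_0\le CsG_0\le CsG$. So the term $s^{-2}G_0$ contributes at most $Cs^{-4/3}$ to $\varepsilon G^{-1}Q\Phi_i$. Hence $Q\Phi_i\le0$ for $u>-\varrho s$.

**Step 3.** The remaining states of $\Omega_R$ have $u\le-\varrho s$ and $n\ge1$. At such a state and its neighbors, $|G(U\pm F)|\le CsG_0(n)e^{-c\varepsilon|x|}$. The transition rates are $O(s+|x|)$, so
$$|Q(G(U\pm F))|\le e^{-cs^{2/3}}G_0 .$$
On the other hand,
$$QG_0=\nu n\bigl(G_0(n-1)-G_0(n)\bigr)\le-c\varepsilon^2G_0 .$$
Hence $Q\Phi_i\le0$ here as well.

For fixed $s$, $GF$ is bounded, because $\phi$ decays faster than exponentially. So $\Phi_i$ is bounded below. On $\mathcal W_\sigma$ we have $0<F\le Ae^{-cs}\le\eta A$, so $\Phi_i\ge0$ there. ∎

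## Appendix D. Proof of Lemma 4.5

**Weak convergence.** Put $X^s_t=\varepsilon x(\varepsilon t)$ and $Z_t^s=\varepsilon^2(k(\varepsilon t)-k_*)$, and suppose that the initial values converge. Stop the process when it leaves a large box. Inside the box, $X^s$ has drift $\Delta Z^s+o(1)$, quadratic variation rate $2r+o(1)$, and jumps of size $\varepsilon$. The process $Z^s$ has vanishing quadratic variation and drift
$$r\bigl(p_+\mathbf 1_{\{X^s>0\}}-p_-\mathbf 1_{\{X^s\le0\}}\bigr)+o(1).$$
By the martingale central limit theorem [15, Theorem 7.1.4], the sequence is tight, and every limit point is continuous and satisfies the first equation in (4.8). By the occupation time formula, its first coordinate spends zero time at $0$. The integrals of the indicators therefore converge, which gives the second equation. Uniqueness in law and non-explosion give weak convergence to (4.8) on bounded time intervals.

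**Long-time behavior.** From any initial state, $X_1\ge1$ has positive probability, and $Z_1\ge Z_0-r$. On this event, as long as $X$ stays positive after time 1,
$$X_{1+t}\ge1+\Delta(Z_0-r)t+\tfrac12\Delta rp_+t^2+\sqrt{2r}\,(B_{1+t}-B_1).$$
The right side stays positive forever with positive probability. Thus $H_+>0$, and by symmetry $H_->0$.

For $X_0=0$, these bounds are uniform over $Z_0\ge0$ and over $Z_0\le0$, respectively. So from any zero of $X$ there is a probability at least $c$ that no zero occurs more than one time unit later. By the strong Markov property, $X$ eventually keeps one sign. Then $Z$ and $X$ both diverge with that sign. Hence $H_++H_-=1$.

**Hitting probabilities.** The probability of reaching a well before time $\varepsilon t$ tends to zero. Apply the Markov property at that time, together with the first bound of Corollary 4.4. For large $R$,
$$\limsup_{s\to\infty}h_\sigma\le1-\mathbb P(\sigma X_t<0,\ \sigma Z_t<-R)+CRe^{-cR^3}.$$
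Letting $t\to\infty$ and then $R\to\infty$ gives $\limsup h_\sigma\le1-H_{-\sigma}=H_\sigma$. This holds for both signs, and $h_++h_-=1$, so $h_\sigma\to H_\sigma$. The convergence holds along every convergent sequence of scaled initial states. Therefore $H_\sigma$ is continuous and the convergence is locally uniform. ∎
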